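# Word-of-mouth learning in a finite population: two opinions can beat three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banerjee and Fudenberg (2004) give conditions under which a continuum of Bayesian agents, each sampling $N\ge2$ predecessors, learns the better of two choices. They conjecture that a large finite population nearly does so too. This paper confirms the conjecture and asks how large the population must be. Each generation has $m$ members, who sample the preceding generation and receive signals of strength $\delta$. For every $N\ge2$ the long-run error is at least $\frac18e^{-O(m\delta)}$. With $N=2$, symmetric equilibria of symmetric models attain this order of exponent. Larger samples do much worse. If $N\ge3$ is fixed, $m\to\infty$ and $m\delta^2\to K<\infty$, the error is asymptotically within a factor of two of a normal tail $\Phi(-\Theta(\sqrt K))$. This holds without symmetry when $K$ exceeds a constant, and for every $K>0$ in the symmetric case. With symmetric binary signals and symmetric play on this scale, agents who sample two others learn the truth, while agents who sample three or more end up less accurate than someone who sees the signals of just two generations.

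*JEL classification:* C72; D83

*Keywords:* Social learning; Word-of-mouth; Herding; Finite populations; Weak signals

## 1. Introduction

This paper studies how much of the efficiency of rational word-of-mouth learning survives when there are only finitely many people to talk to.

Think of a graduate program in which each entering class chooses between two software packages. A new student tries both for an afternoon, which tells her very little, and asks a few students in the class above which one they use. Those students decided in the same way a year earlier. The program runs forever, so the total amount of evidence is unlimited. But each class is finite, and a package can take an early lead by chance.

Will the students settle on the better package? How large must the classes be? And does it help if each student asks three people instead of two?

Banerjee and Fudenberg (2004), henceforth BF, answer the first question for a continuum of agents. With two states of the world and minimally informative signals, their Theorem 4 gives convergence to efficiency for every sample size $N\ge2$. In their Section 5 they describe a finite version, in which $m$ agents move in each period and each samples two choices from the period before. They conjecture that most agents eventually choose correctly when $m$ is large. They also suggest, tentatively, that larger samples favor convergence.

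I analyze this finite model for general $N$. Theorem 1 confirms the conjecture. The remaining results show how far that conclusion can be pushed. They are stated in terms of the strength $\delta$ of the private signals: log likelihood ratios are at most $\delta$ in absolute value, and a signal is worth a fixed multiple of $\delta$.

The first of these results is a lower bound for all sample sizes. The long-run error cannot vanish unless $m\delta\to\infty$ (Theorem 2). The bound cannot be improved. If the two choices are symmetric, play is symmetric, and $N=2$, then $m\delta\to\infty$ is enough (Theorem 3). So a population can learn even when the pooled signals of any one generation are nearly worthless.

The main result is a much stronger lower bound for each fixed $N\ge3$. Learning succeeds if $m\delta^2\to\infty$ (Theorem 4). But if $m\to\infty$ and $m\delta^2\to K<\infty$, the whole population adopts the wrong choice forever with probability bounded away from zero (Theorem 5). This is proved without symmetry when $K$ is large, and for every $K>0$ in the symmetric case. The theorem identifies the limiting error up to a factor of two, and exactly under symmetry.

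For an illustration, take symmetric binary signals and symmetric play, and let $m\to\infty$ with $m\delta^2=0.02$. If each student asks two people, the long-run error tends to zero. If each asks three, or any larger fixed number, it stays above 46 percent.

The reason is that a divided sample of two is a tie. Under symmetry the agent breaks it with her own signal, a chance lead is not magnified, and evidence accumulates for many generations. With three or more opinions, it pays to follow the more popular choice even when popularity is only slightly informative. Doing so magnifies the noise in the first few generations along with their information, and later signals come too late to matter. The difficulty in the proof is that the agents understand this. One must show that they go on following popularity until the minority has died out, and that they never abandon the resulting herd.

## 2. The model

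There are two choices, $a$ and $b$, and two states, $+$ and $-$. Choice $a$ is better in state $+$. Multiply the prior probability of each state by the payoff difference in that state, and normalize to get weights $q_++q_-=1$. Maximizing expected payoff is then the same as minimizing the probability of error under the prior $(q_+,q_-)$.

Generation $t=1,2,\ldots$ has $m\ge2$ members, and $x_t$ is the fraction of them who choose $a$. Members of generation 1 see only a private signal. Each later agent draws $N\ge2$ members of the preceding generation, uniformly and with replacement, and sees the number $k$ who chose $a$. Given the share $x$, this number has probability
$$b_k(x)=\binom Nk x^k(1-x)^{N-k}.$$
The sample is *mixed* if $0<k<N$. The agent also receives a signal with density $p_k^\theta$ in state $\theta$. As in BF, its distribution may depend on the sample. All draws are conditionally independent, and agents know the date.

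An *equilibrium* is a Bayesian equilibrium in which the members of a generation use the same, possibly mixed, strategy. Equilibria are constructed by moving forward from the first generation. They differ only through the resolution of ties.

Let $e_t=q_+E_+(1-x_t)+q_-E_-x_t$ be the error of generation $t$. Let $A_t=\min(q_+,q_-)-e_t$ be its advantage over an uninformed agent.

**Definition.** Fix $\kappa>0$. The model has *strength* $\delta\in(0,1]$ if

(i) every signal has log likelihood ratio in $[-\delta,\delta]$;

(ii) after each mixed sample, the signal distributions in the two states are at total variation distance at least $\kappa\delta$;

(iii) $A_1\ge\kappa\delta$.

Conditions (ii) and (iii) are quantitative counterparts of BF's two informativeness conditions. Together, (i) and (iii) imply $|\log(q_+/q_-)|\le\delta$, and hence $|q_+-\frac12|\le\delta/4$.

**Definition.** A model or an equilibrium is *symmetric* if it is unchanged when the two states and the two choices are interchanged, with the signals relabeled accordingly.

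A symmetric model has $q_+=q_-$, and breaking ties with a fair coin gives a symmetric equilibrium. The leading example is the *binary model*, in which $q_+=q_-$ and every signal names the better choice with probability $e^\delta/(1+e^\delta)$. It has strength $\delta$ with $\kappa=1/5$.

Let $\phi^\theta_{t,k}$ be the probability that a member of generation $t+1$ with sample $k$ chooses $a$ in state $\theta$. Given $x_t$,
$$mx_{t+1}\sim\mathrm{Bin}\big(m,F_t^\theta(x_t)\big),\qquad F_t^\theta=\sum_k\phi_{t,k}^\theta b_k. \tag{2.1}$$
I call a polynomial of this form a *rule*. The first generation corresponds to a constant rule $F_0^\theta$. Every rule satisfies $|F'|\le N$ and $|F''|\le2N^2$.

Write
$$w_k^\theta=q_\theta E_\theta b_k(x_t),\qquad \ell_k=\log(w_k^+/w_k^-),\qquad \nu_t(P)=q_+E_+P(x_t)-q_-E_-P(x_t),$$
suppressing the date in the first two expressions. Under (i), an agent with sample $k$ surely chooses $a$ if $\ell_k>\delta$, and surely chooses $b$ if $\ell_k<-\delta$.

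Optimal choices are monotone in the likelihood ratio of the signal, so (i) also gives $0\le\phi^+_{t,k}-\phi^-_{t,k}\le\delta$. Moreover, given $x_t$, the probability of either choice differs between the states by a factor of at most $e^\delta$. Thus, for either $\theta$,
$$0\le F_t^+-F_t^-\le4\delta F_t^\theta(1-F_t^\theta),\qquad \operatorname{logit}F_t^+-\operatorname{logit}F_t^-\le2\delta, \tag{2.2}$$
where $\operatorname{logit}x=\log(x/(1-x))$ and the second inequality applies when the logits are finite.

## 3. How well can a finite population learn?

### 3.1. Some preliminaries

The first lemma is a quantitative form of BF's improvement argument. Let $H_t=E[x_t(1-x_t)]$, where the expectation includes the state.

**Lemma 1.** *Suppose that after each mixed sample the two signal distributions are at total variation distance at least $\tau$. Then*

(a) $e_t-e_{t+1}\ge|\nu_t(b_k)|/N$ *for every mixed $k$;*

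(b) $e_t-e_{t+1}\ge\tau H_t/4$.

**Proof.** Copying a random member of one's sample has error $e_t$. Given $k$ and the signal, this strategy takes each action with probability at least $\min(k,N-k)/N$. Therefore
$$e_t-e_{t+1}\ge\sum_k\frac{\min(k,N-k)}N\int|w_k^+p_k^+-w_k^-p_k^-|.$$
The integral is at least $|w_k^+-w_k^-|$, which proves (a).

Let $k$ be mixed and suppose $w_k^+\ge w_k^-$. Integrating over $\{p_k^+>p_k^-\}$ shows that the integral is at least $\tau w_k^+\ge\tau(w_k^++w_k^-)/2$. The other case is the same. Part (b) now follows from $\min(k,N-k)\ge k(N-k)/N$ and $\sum_k k(N-k)b_k(x)=N(N-1)x(1-x)$. □

In particular, $e_t$ decreases to a limit $e_\infty$, the *long-run error*.

### 3.2. The conjecture

**Theorem 1.** *Fix $N\ge2$, the prior and the signal distributions. Suppose that $A_1>0$ and that the signal is informative after each mixed sample. There are $c,C>0$ such that $e_\infty\le Cm^{-c}$ in every equilibrium.*

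**Proof.** By (2.1), $\operatorname{Var}_\theta x_{t+1}\le N^2\operatorname{Var}_\theta x_t+1/(4m)$, so
$$\operatorname{Var}_\theta x_t\le N^{2t}/m. \tag{3.1}$$
Since $A_t\ge A_1$, the probability of a correct choice is at least $A_1$ in each state. Hence $H_t\ge A_1e_t-N^{2t}/m$. Iterating Lemma 1(b) gives
$$e_\infty\le e_t\le(1-\tau A_1/4)^{t-1}+N^{2t}/m. \tag{3.2}$$
Take $t=\lceil\frac14\log_Nm\rceil$. □

### 3.3. A lower bound for all sample sizes

New information enters only when agents disagree, and Lemma 1 limits the total amount of disagreement. This gives a bound that does not depend on $N$.

**Theorem 2.** *In every equilibrium of a model of strength $\delta$, for all $m,N\ge2$,*
$$e_\infty\ge\tfrac18\exp(-64\,m\delta/\kappa).$$

**Proof.** Assume without loss of generality that $q_+\ge\frac12$. The relative entropy between Bernoulli distributions with parameters $F^+$ and $F^-$ is at most its symmetrization, $(F^+-F^-)(\operatorname{logit}F^+-\operatorname{logit}F^-)$. By (2.2), this is at most $8\delta^2F^+(1-F^+)$. Also,
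$$E_+\big[F_t^+(x_t)(1-F_t^+(x_t))\big]=\frac m{m-1}E_+[x_{t+1}(1-x_{t+1})]\le4H_{t+1}.$$
Lemma 1(b) gives $\sum_tH_t\le2/(\kappa\delta)$. By the chain rule, the relative entropy $D$ between the distributions of any finite history in the two states satisfies
$$D\le32m\delta^2\sum_tH_t\le64m\delta/\kappa.$$

The inequality of Bretagnolle and Huber (1979) says that the two error probabilities of any test sum to at least $\frac12e^{-D}$. Apply it to the choice of a random member of generation $t$, and use $q_-\ge\frac14$. □

### 3.4. The case $N=2$

**Theorem 3.** *Let $N=2$. There are $c,C>0$, depending only on $\kappa$, such that $e_\infty\le Ce^{-cm\delta}$ in every symmetric equilibrium of a symmetric model of strength $\delta$.*

**Proof.** By enlarging $C$, we may assume that $m$ exceeds any given function of $\kappa$.

First, unanimous samples are followed after a bounded time. Let $t^*=\lceil8/\kappa\rceil+2$. If $t<t^*$ and $e_t\ge\frac12-\frac\delta4$, symmetry and (3.1) give $H_t\ge e_t(1-e_t)-4^t/m\ge\frac18$. The error then falls by at least $\kappa\delta/32$. So for all $t\ge t^*$,
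$$e_t<\tfrac12-\tfrac\delta4\le1/(1+e^\delta).$$
By symmetry $E_-x_t^2=E_+(1-x_t)^2$. The numbers $E_+x_t^2$ and $E_-x_t^2$ therefore differ by $1-2e_t$ and sum to at most one. Their ratio is at least $(1-e_t)/e_t>e^\delta$, as required.

A mixed sample has $\ell_1=0$. An agent who draws one is correct with probability $(1+\tau)/2$, where $\tau\ge\kappa\delta$ is the total variation distance of her signal. Thus
$$F_t^+(x)=x+\tau x(1-x)\qquad(t\ge t^*).$$

The function $x+\tau x(1-x)-(1-e^{-\tau x})/(1-e^{-\tau})$ vanishes at 0 and 1. It is concave because $\tau^2/(1-e^{-\tau})\le2\tau$, so it is nonnegative. It follows that
$$E_+[e^{-\tau mx_{t+1}}\mid x_t]=\big(1-(1-e^{-\tau})F_t^+(x_t)\big)^m\le e^{-\tau mx_t}.$$
Since $H_t\to0$, we obtain $e_\infty=\lim_tP_+(x_t=0)\le E_+e^{-\tau mx_{t^*}}$.

Finally, apply Hoeffding's inequality to each of the first $t^*$ generations. The rules are Lipschitz, so $x_{t^*}$ is within $1/16$ of a constant except with probability $Ce^{-cm}$. Its mean in state $+$ is at least $\frac12$. Hence $P_+(x_{t^*}<\frac14)\le Ce^{-cm}$, and $e_\infty\le e^{-\tau m/4}+Ce^{-cm}$. □

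For symmetric play with $N=2$, Theorems 2 and 3 show that the long-run error vanishes if and only if $m\delta\to\infty$.

## 4. Samples of three or more

### 4.1. The main result

Fix $N\ge3$ and $\kappa$. Consider a sequence of models with $m\to\infty$ and strengths $\delta=\delta_m$, and select any equilibrium of each. The prior and the signal distributions may vary along the sequence. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *If $m\delta^2\to\infty$, then $e_\infty\to0$.*

**Theorem 5.** *Suppose that $m\delta^2\to K\in(0,\infty)$. For large $m$ there are numbers $h_m\in[c\sqrt K,C\sqrt K]$, where $c,C>0$ depend only on $N$ and $\kappa$, such that the following hold with $e_m^*=\Phi(-h_m/2)$.*

(a) $e_\infty\le e_m^*+o(1)$.

(b) *If $\limsup e_m^*<\frac13$, then $e_\infty\ge\frac12e_m^*-o(1)$. In particular, this holds whenever $K$ exceeds a constant depending only on $N$ and $\kappa$.*

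(c) *If the models and equilibria are symmetric, then $e_\infty=e_m^*+o(1)$, whatever the value of $K$.*

*The lower bounds in* (b) *and* (c) *also hold for the probability that, from some date on, every agent makes the wrong choice.*

**Proof of Theorems 4 and 5.** See Appendix A, where (A.4) gives a formula for $h_m$. □

The proof of Theorem 5 has three parts. First, while the population share is still predictable, equilibrium rules soon begin to magnify small differences by a factor of at least $5/4$ per period. The influence of successive generations therefore falls geometrically, and the path is essentially determined by one random variable. That variable is approximately $\mathcal N(0,1)$ in state $-$ and $\mathcal N(h_m,1)$ in state $+$. Second, later generations come to implement the optimal test based on this variable, which has error $e_m^*$. Third, on at least one side of the test the minority dies out before private signals can change the outcome.

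### 4.2. Cutoff rules

The next lemma supplies the properties of rules used in the last two parts.

**Definition.** A rule $F=\sum_j\phi_jb_j$ is a *cutoff rule* if there is a mixed $k$ with $\phi_j=0$ for $j<k$ and $\phi_j=1$ for $j>k$. It *protects $a$* if $\phi_{N-1}=1$, and *protects $b$* if $\phi_1=0$.

A protected choice is never rejected on account of a single dissenter. When $N\ge3$, every cutoff rule protects at least one choice. The rule in Theorem 3 protects neither.

**Lemma 2.** *Let $S(x)=d\operatorname{logit}F(x)/d\operatorname{logit}x$. Every rule that is not identically 0 or 1 has $|S|\le N$. A cutoff rule has the following properties, and their mirror images with $a$ and $b$ interchanged.*

(a) $S\ge1$. *If $F$ protects $a$, then $S(x)\ge1+2^{-N}$ for $x\ge\frac12$.*

(b) $1/(1-F(x))$ *is an increasing convex function of $1/(1-x)$.*

(c) $1-F(x)\le N(1-x)$. *If $F$ protects $a$, then $1-F(x)\le N^2(1-x)^2$.*

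**Proof.** Let $J\sim\mathrm{Bin}(N,x)$, and let $a$ be chosen with probability $\phi_J$. Differentiation gives $S=E[J\mid a]-E[J\mid b]$, so $|S|\le N$.

(a) Put $U=P(J>k)$ and $V=P(J<k)$. Then
$$S=\frac{E(J-k)^+}{F}+\frac{E(k-J)^+}{1-F}\ge\frac U{U+\phi_kb_k}+\frac V{V+(1-\phi_k)b_k}.$$
The right side is at least one if and only if $UV\ge\phi_k(1-\phi_k)b_k^2$. This holds because
$$UV\ge b_{k+1}b_{k-1}=\frac{k(N-k)}{(k+1)(N-k+1)}\,b_k^2\ge\tfrac14b_k^2.$$
If $F$ protects $a$, we may take $k\le N-2$. Then $E(J-k)^+\ge U+x^N$, which gives the stronger bound.

(b) The derivative $F'$ is $x^{k-1}(1-x)^{N-k-1}$ times an affine function that is positive on $(0,1)$. It is therefore log-concave. With $v=F''(x)/F'(x)$, this implies $1-F(x)\le F'(x)(e^{v(1-x)}-1)/v$.

The derivative of $1/(1-F)$ with respect to $1/(1-x)$ is $(1-x)^2F'/(1-F)^2>0$. Its logarithmic derivative in $x$ is
$$v+\frac{2F'}{1-F}-\frac2{1-x}\ \ge\ v\coth\frac{v(1-x)}2-\frac2{1-x}\ \ge\ 0,$$
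with the expressions read as limits when $v=0$.

(c) Choosing $b$ requires at least one $b$ in the sample, and at least two if $a$ is protected. □

### 4.3. Binary signals

In the binary model with $m\delta^2\to K$, an observer who sees all $2m$ signals of two generations has limiting error $\Phi(-\sqrt{2K}/2)$.

**Corollary.** *Consider symmetric equilibria of the binary model, with $m\to\infty$ and $m\delta^2\to K\in(0,\infty)$. If $N=2$, then $e_\infty\to0$. For every fixed $N\ge3$,*
$$\liminf e_\infty>\Phi(-\sqrt{2K}/2).$$
*For even $N\ge4$, put $\beta=2^{-N}\binom N{N/2}$. Then $e_\infty\to\Phi(-\sqrt{\gamma_NK}/2)$, where*
$$\gamma_N=\Big(1+\frac\beta{N\beta-1}\Big)^2\Big(1-\frac1{(N\beta)^2}\Big).$$

**Proof.** See Appendix A. □

With $N=4$, for example, the infinite sequence of generations is worth exactly $245/144$ generations of pooled signals in the limit.

## 5. Related work

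In the herding models of Banerjee (1992) and Bikhchandani et al. (1992), every agent sees the entire history. BF show that independent sampling from a continuum can remove the resulting inefficiency. The finite model studied here is their proposal, and the imitation argument behind Lemma 1 is theirs. Acemoglu et al. (2011) and Smith and Sørensen (2020) use such arguments to study whether learning is complete when agents arrive one at a time. Theorem 1 is a short application of the same idea. That idea gives upper bounds on the error and treats all $N\ge2$ alike. I know of no earlier result that separates sample sizes by the population needed for Bayesian learning.

The closest Bayesian failure result is Monzón (2017). He adds an aggregate shock to the signals of a continuum of agents and obtains incorrect herds, including in examples with arbitrarily large samples. Here signals are conditionally independent, the only aggregate noise comes from the finiteness of the population, and its effect depends sharply on $N$.

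Dasaratha and He (2026) study generations of agents with Gaussian signals and actions that reveal beliefs. In their symmetric networks society asymptotically gains at most two signals per generation, but it does learn in the end. Harel et al. (2021) likewise bound the speed of learning in a group that interacts repeatedly. The Corollary is a different kind of bound, since it limits what is learned over the entire infinite horizon.

Several papers with prescribed decision rules anticipate parts of the intuition. Ellison and Fudenberg (1995) find that small samples can favor efficiency. Heller and Mohlin (2018) show that a mean sample size of two is a dividing line for the existence of rules under which initial behavior has a lasting effect. Mukhopadhyay et al. (2020) contrast a biased voter model, which selects the preferred opinion, with a biased majority rule, whose outcome depends on the initial share. Becchetti et al. (2017) study the initial lead that majority dynamics needs in order to overcome sampling noise. Makur et al. (2020) analyze the same layered sampling structure as here, with prescribed Boolean rules and noisy links. In the present paper the rules are equilibrium objects. They change over time, and the proof must establish that they are monotone.

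Some of the tools are also borrowed. The chain in Theorem 3 is a Wright–Fisher process with selection, for which exponential estimates of fixation probabilities are classical (Kimura, 1962). Lemma 2(a) is a version, for randomized thresholds, of an inequality of Moore and Shannon (1956). Lemma 2(b) reflects the negative Schwarzian property, and Appendix A uses distortion and shadowing arguments from one-dimensional dynamics (de Melo and van Strien, 1993).

## 6. Concluding remarks

In a continuum, magnifying a small difference in popularity is harmless, because the difference is pure information. In a finite population it is partly noise. Each agent still gains by responding to it, and with three or more opinions the combined response settles the outcome on the strength of the earliest signals. For weak signals in the symmetric case, this reverses the presumption that larger samples help. Allowing a larger sample to raise $\delta$ by a constant factor, as additional payoff reports would, does not change the orders of magnitude.

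The results have limits. Theorem 3 uses symmetry, and I do not determine the population needed by pairs in asymmetric models. Theorem 5 does not cover $m\delta^2\to0$, and its lower bound does not cover small $K$ without symmetry. The only lower bound proved in those cases is Theorem 2. Finally, the whole population is replaced in each period, as in BF's conjecture. With gradual replacement minorities would die out more slowly, and the last step of the proof would need a new argument.

## Appendix A

Throughout, $N\ge3$ and $m\delta^2\to K\in(0,\infty]$. We may assume that $\delta\to0$, since (3.2) proves Theorem 4 along any subsequence on which $\delta$ is bounded away from zero. All statements are for sufficiently large $m$. Unless otherwise indicated, constants may depend on $N,\kappa,K$, but not on $m$ or the date. The symbol $1_+$ equals one in state $+$ and zero in state $-$.

Put $F_t=F_t^-$ and $\Delta_t=F_t^+-F_t^-$, so that $0\le\Delta_t\le\delta$ and $|\Delta_t'|\le N\delta$. Define
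$$y_{t+1}=F_t(y_t),\qquad\lambda_t=F_t'(y_t),\qquad d_{t+1}=\lambda_td_t+\Delta_t(y_t),$$
starting from $y_1=F_0$ and $d_1=\Delta_0$. No rule is identically 0 or 1, because $A_t>0$. Hence $0<y_t<1$, and every sample has positive probability.

By (i), a coefficient of $F_t^+$ equals 0 or 1 exactly when the corresponding coefficient of $F_t^-$ does. So if one is a cutoff rule then both are, and they protect the same choices.

Let $\xi_{t+1}=x_{t+1}-F_t^\theta(x_t)$ be the sampling noise. Then
$$x_{t+1}=F_t(x_t)+\chi_{t+1},\qquad\chi_{t+1}=\xi_{t+1}+1_+\Delta_t(x_t).$$
The variable $R_t=\max_{j\le t}|\xi_j|/(1.1^j\delta)$ satisfies $E_\theta R_t^2\le2/(m\delta^2)$.

Finally, the definition of $e_t$ and the bound $|q_+-q_-|\le\delta/2$ give
$$A_t=\min\{\nu_t(x),-\nu_t(1-x)\},\qquad2A_t\le E_+x_t-E_-x_t\le2A_t+\delta. \tag{A.1}$$

### A.1. Amplification

**Lemma 3.** *There are $t_0$, $\eta>0$ and $C_0$, depending only on $N$ and $\kappa$, and a constant $u^*>0$, with the following properties. Put $\Lambda_t=\prod_{t_0\le j<t}\lambda_j$ and $u_t=\delta\Lambda_t$, where an empty product equals one. Let $t_1$ be the last date before $u_t$ first exceeds $u^*$. For $t_0\le t\le t_1$, the rule $F_t$ is a cutoff rule, and*
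$$\lambda_t\ge\tfrac54,\qquad\eta\le y_t\le1-\eta,\qquad36u_t\le d_t\le C_0u_t.$$
*For $t\le t_1$ and each fixed polynomial $P$,*
$$|x_t-y_t|\le C(1+R_t)u_t, \tag{A.2}$$
$$E_\theta P(x_t)=P(y_t)+1_+P'(y_t)d_t+O(u_t^2). \tag{A.3}$$
*Moreover, $A_{t_1}\ge u^*/N$.*

**Proof.** *Step 1: bounded dates.* For each fixed $t$, the Lipschitz bound on rules and Taylor's formula give (A.2) and (A.3) with $\delta$ in place of $u_t$. The constants here depend on $t$.

Suppose that $y_t\ge\frac12$, and consider
$$P(x)=(1-x)\big[1-(x-y_t)^2/y_t^2\big].$$
This cubic vanishes at 0 and 1. Since $N\ge3$, it is a linear combination of $b_1,\ldots,b_{N-1}$, with coefficients bounded in terms of $N$. Also $\nu_t(P)=\nu_t(1-x)+O(\delta^2)$. Lemma 1(a) and (A.1) give
$$A_{t+1}\ge(1+c_N)A_t-O(\delta^2),$$
where $c_N>0$ depends only on $N$. The case $y_t<\frac12$ is the mirror image.

Choose $t_0$ with $\kappa(1+c_N)^{t_0-1}\ge20$. Then $A_{t_0}\ge19\delta$, and (A.1) gives $d_{t_0}\ge36\delta$.

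The bound $|S|\le N$ and (2.2) imply
$$\frac{|d_{t+1}|}{y_{t+1}(1-y_{t+1})}\le N\frac{|d_t|}{y_t(1-y_t)}+4\delta.$$
Thus $d_{t_0}\le4N^{t_0}\delta\,y_{t_0}(1-y_{t_0})$. It follows that $d_{t_0}\le N^{t_0}\delta$ and $y_{t_0}(1-y_{t_0})\ge N^{-t_0}$. Set
$$\eta=\min\{N^{-t_0},(2N)^{-N}\},\qquad C_0=N^{t_0}+4.$$

*Step 2: the estimates at a later date.* We now argue by induction. Suppose that $t\ge t_0$, $u_t\le u^*$, $y_t\in[\eta,1-\eta]$, and $\lambda_j\ge\frac54$ for $t_0\le j<t$. The recursion for $d_t$ gives $36u_t\le d_t\le C_0u_t$. We also have $\sum_{t_0\le j<t}u_j\le4u_t$.

Put $v_j=|x_j-y_j|/u_j$. For $t_0\le j<t$,
$$v_{j+1}\le v_j(1+N^2v_ju_j)+(1+R_t)\,1.1^{j+1}/\Lambda_{j+1}.$$
The sum of $v_{t_0}$ and all the additive terms is at most $R'=C(1+R_t)$. If $R'u_t\le1/(20N^2)$, induction on $j$ gives $v_j\le R'\exp(8N^2R'u_t)\le2R'$. Otherwise $|x_t-y_t|\le1\le20N^2R'u_t$. This proves (A.2).

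Consequently,
$$E_\theta(x_{j+1}-y_{j+1})=\lambda_jE_\theta(x_j-y_j)+1_+\Delta_j(y_j)+O(u_j^2).$$
The accumulated error at date $t$ is $O(u_t\sum_{j<t}u_j)=O(u_t^2)$. Taylor's formula now gives (A.3). None of these constants depends on $u^*$.

*Step 3: the rule at that date.* Put
$$s_k=\frac{b_k'(y_t)}{b_k(y_t)}=\frac{k-Ny_t}{y_t(1-y_t)}.$$
By (A.3), $\ell_k=\log(q_+/q_-)+s_kd_t+O(u_t^2)$. Choose $u^*$ so small that this error term, and the one in (A.3) for $P(x)=x$, are at most $u_t$. Since $\delta\le u_t\le d_t/36$, the agent surely chooses $a$ if $s_k>\frac1{12}$, and surely chooses $b$ if $s_k<-\frac1{12}$.

Successive values of $s_k$ differ by at least 4, while $s_0\le-N$ and $s_N\ge N$. So $F_t$ is a cutoff rule, and
$$\lambda_t\ge\sum_kb_k(y_t)\max(s_k,0)-\tfrac1{12}.$$
The sum is the greatest slope that any rule can have at $y_t$. The three threshold rules that use only three members of the sample have slopes $3(1-y_t)^2$, $6y_t(1-y_t)$ and $3y_t^2$. One of these is at least $\frac43$. Hence $\lambda_t\ge\frac54$.

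If $y_t\le1/(2N)$, then $s_1\ge2$, so $y_{t+1}=1-(1-y_t)^N\in[y_t,\frac12]$. The case $1-y_t\le1/(2N)$ is the mirror image. In the remaining case, $y_{t+1}$ and $1-y_{t+1}$ are both at least $(2N)^{-N}$. Thus $y_{t+1}\in[\eta,1-\eta]$, which completes the induction.

Finally, $u_{t_1}\ge u^*/N$, and (A.1) and (A.3) give $A_{t_1}\ge u_{t_1}$. □

**Proof of Theorem 4.** Here $R_{t_1}\to0$ in probability. Let $\bar y_t^\theta$ be the orbit of the rules $F_t^\theta$ without sampling noise. It satisfies (A.2) with $R_t=0$. On the event $R_{t_1}\le1$, for $t_0\le t<t_1$,
$$|x_{t+1}-\bar y_{t+1}^\theta|\le(\lambda_t+Cu_t)|x_t-\bar y_t^\theta|+1.1^{t+1}\delta R_{t_1}.$$
The difference at $t_0$ is $O(\delta R_{t_1})$. Therefore $|x_{t_1}-\bar y_{t_1}^\theta|\le CR_{t_1}$ on this event.

Pass to a subsequence on which, for every fixed $n$ and each state, $x_{t_1+n}$ converges in probability to a constant $\alpha_n^\theta$. By Lemma 3 and (A.1), $\alpha_n^+-\alpha_n^-\ge2u^*/N$. By Lemma 1(a), $b_k(\alpha_n^+)-b_k(\alpha_n^-)\to0$ as $n\to\infty$, for $k=1,2$.

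Consider a limit point $(\alpha^+,\alpha^-)$. If either coordinate is interior then both are, and equality of $b_2/b_1$ forces $\alpha^+=\alpha^-$. This is impossible, so the only limit point is $(1,0)$. Since $e_\infty\le e_{t_1+n}$ for every $n$, the theorem follows. □

### A.2. One normal variable determines the path

From now on $K<\infty$, so $\delta$ has order $m^{-1/2}$. Put
$$L=\log m,\qquad T=t_1+\lceil2^{N+3}\log L\rceil.$$
Let $t'\le t_1$ be the last date up to $t_1$ with $u_{t'}\le L^{-3}$. Then $T=O(L)$ and $T-t'=O(\log L)$.

Define weights $\omega_j=\prod_{j\le i<t_0}\lambda_i$ for $j\le t_0$, and $\omega_j=1/\Lambda_j$ for $t_0\le j\le t'$. Set
$$\sigma^2=\sum_{j=1}^{t'}\omega_j^2y_j(1-y_j),\qquad h=h_m=\frac{\sqrt m}\sigma\sum_{j=1}^{t'}\omega_j\Delta_{j-1}(y_{j-1}). \tag{A.4}$$
(The function $\Delta_0$ is constant, so its argument is immaterial.) The last sum equals $d_{t'}/\Lambda_{t'}\in[36\delta,C_0\delta]$. By Lemma 3, $\sigma$ lies between positive constants depending only on $N$ and $\kappa$. This gives the bounds on $h$ in Theorem 5.

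Let $\Psi_t=F_{t-1}\circ\cdots\circ F_{t_0}$, and define
$$f_t(z)=\Psi_t\big(y_{t_0}+\sigma z/\sqrt m\big),$$
truncating the argument to $[0,1]$. Let $Z$ denote a standard normal variable.

We need a distortion estimate. There is a constant $c_0\in(0,\eta/4]$ such that, if $t_0\le t\le t_1$ and $|\zeta|\Lambda_t\le c_0$, then
$$|\Psi_t(y_{t_0}+\zeta)-y_t|\le2|\zeta|\Lambda_t,\qquad\Big|\frac{\Psi_t'(y_{t_0}+\zeta)}{\Lambda_t}-1\Big|\le C|\zeta|\Lambda_t\le\tfrac12. \tag{A.5}$$
To see this, assume the first inequality at earlier dates. Then $\Psi_t'=\prod_j(\lambda_j+O(|\zeta|\Lambda_j))$, and $\sum_{t_0\le j<t}\Lambda_j\le4\Lambda_t$ gives the second inequality. Integration gives the first at date $t$.

**Lemma 4.** *In each state there is a random variable $Z_m$ whose distribution function is uniformly within $O(m^{-1/8})$ of that of $Z+1_+h$, and such that, with probability $1-O(1/m)$,*
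$$|x_t-f_t(Z_m)|\le m^{-1/3}\qquad\text{for all }t_1\le t\le T.$$

**Proof.** Put
$$\zeta_t=x_{t_0}-y_{t_0}+\sum_{t_0<j\le t}\chi_j/\Lambda_j,\qquad Z_m=\sqrt m\,\zeta_{t'}/\sigma.$$
By Hoeffding's inequality, with probability $1-O(1/m)$ we have $|\xi_j|\le L/\sqrt m$ for all $j\le T$. On this event $R_T=O(L)$, and all the $\chi_j$ and $\zeta_t$ in question are $O(L/\sqrt m)$.

Let $r_t=x_t-\Psi_t(y_{t_0}+\zeta_t)$, so that $r_{t_0}=0$. For $t_0\le t<t'$, (A.5) gives
$$\Psi_{t+1}(y_{t_0}+\zeta_{t+1})=F_t\big(\Psi_t(y_{t_0}+\zeta_t)\big)+\chi_{t+1}\big(1+O(Lu_{t+1})\big).$$
Both $x_t$ and $\Psi_t(y_{t_0}+\zeta_t)$ are within $O(Lu_t)$ of $y_t$. Hence
$$|r_{t+1}|\le\lambda_t(1+CLu_t)|r_t|+CL^2u_{t+1}/\sqrt m.$$
Divide by $u_{t+1}$ and iterate. This gives $|r_{t'}|\le CL^3u_{t'}/\sqrt m\le C/\sqrt m$. After $t'$, each step multiplies $|x_t-f_t(Z_m)|$ by at most $N$ and adds $O(L/\sqrt m)$. There are $O(\log L)$ such steps, so the error remains below $m^{-1/3}$.

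To find the distribution of $Z_m$, realize the process with independent uniform variables:
$$x_j=\frac1m\sum_{i=1}^m\mathbf 1\{U_{ji}\le F_{j-1}^\theta(x_{j-1})\}.$$
Let $\bar\xi_j=\frac1m\sum_i(\mathbf 1\{U_{ji}\le y_j\}-y_j)$. Given the past, $\xi_j-\bar\xi_j$ has mean zero and variance at most $|F_{j-1}^\theta(x_{j-1})-y_j|/m$. Thus $E_\theta|\xi_j-\bar\xi_j|\le C\sqrt{u_j/m}$.

We make three replacements in $\zeta_{t'}$, measuring the errors in expected absolute value.

- Linearizing the first $t_0$ steps replaces $\zeta_{t'}$ by $\sum_{j\le t'}\omega_j\chi_j$, with error $O(1/m)$.
- Replacing $\Delta_{j-1}(x_{j-1})$ by $\Delta_{j-1}(y_{j-1})$ costs $O(\sum_j|\omega_j|\delta u_j)=O(L/m)$.
- Replacing $\xi_j$ by $\bar\xi_j$ costs $O(m^{-3/4}\sum_j\Lambda_j^{-1/2})=O(m^{-3/4})$.

Therefore $Z_m$ differs by $O(m^{-1/4})$ in expected absolute value from
$$1_+h+\frac1{\sigma\sqrt m}\sum_{i=1}^m\sum_{j\le t'}\omega_j\big(\mathbf 1\{U_{ji}\le y_j\}-y_j\big).$$
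The inner sums are independent and identically distributed, are uniformly bounded, and have mean zero and variance $\sigma^2$. By the Berry–Esseen theorem, the displayed variable has a distribution function within $O(m^{-1/2})$ of that of $Z+1_+h$. Markov's inequality at level $m^{-1/8}$ completes the proof. □

If $f_t$ is nondecreasing, then $P\circ f_t$ has uniformly bounded variation for each fixed polynomial $P$. Lemma 4 then implies
$$E_\theta P(x_t)=E\,P\big(f_t(Z+1_+h)\big)+O(m^{-1/8}),\qquad t_1\le t\le T. \tag{A.6}$$

### A.3. Agents continue to follow popularity

**Lemma 5.** *For $t_1\le t\le T$, the rule $F_t$ is a cutoff rule, and $\ell_{k+1}-\ell_k>2\delta$ for all $k<N$. For each $M$ there are $c_M,C_M>0$ such that*
$$c_M\le(\operatorname{logit}f_t)'(z)\le C_MN^{t-t_1}\qquad(|z|\le M). \tag{A.7}$$

**Proof.** Suppose that all rules from $t_0$ through $t-1$ are cutoff rules. Then $f_t$ is nondecreasing, so (A.6) applies.

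Consider the last date $j\le t_1$ with $\sigma M\Lambda_j/\sqrt m\le c_0$. The difference $t_1-j$ is bounded in terms of $M$. By (A.5), the slope of $\operatorname{logit}f_j$ on $[-M,M]$ lies between positive constants. By Lemma 2, each later rule multiplies this slope by a number in $[1,N]$. This proves (A.7).

Since $A_t\ge u^*/N$, (A.1) and (A.6) show that $Ef_t(Z+h)-Ef_t(Z)$ is bounded away from zero. For a large constant $M$, so is $f_t(M)-f_t(-M)$. By continuity and (A.7), there is an interval $I\subset[-M,M]$ of length $L^{-O(1)}$ on which $f_t$ is bounded away from 0 and 1.

Let $W(z)=e^{hz-h^2/2}$ be the likelihood ratio of $Z+h$ to $Z$. Put $B_k=b_k\circ f_t$, and let $Z'$ be an independent copy of $Z$. Then
$$\begin{aligned}&E[WB_{k+1}]\,E[B_k]-E[WB_k]\,E[B_{k+1}]\\&\qquad=\tfrac12E\Big[\big(W(Z)-W(Z')\big)\big(B_{k+1}(Z)B_k(Z')-B_k(Z)B_{k+1}(Z')\big)\Big],\end{aligned} \tag{A.8}$$
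where the functions on the left are evaluated at $Z$. The integrand on the right is nonnegative, because $W$ and $b_{k+1}/b_k$ are increasing.

Restrict $Z$ to the upper third of $I$ and $Z'$ to the lower third. The lower bound in (A.7) shows that (A.8) is at least $L^{-O(1)}$. By (A.6), the same is true of
$$E_+b_{k+1}(x_t)\,E_-b_k(x_t)-E_+b_k(x_t)\,E_-b_{k+1}(x_t).$$
Hence $\ell_{k+1}-\ell_k\ge L^{-O(1)}>2\delta$.

If $\ell_0\ge-\delta$, then every $\ell_k\ge-\delta$, and so $-\nu_t(1-x)\le\delta$. This contradicts $A_t\ge u^*/N$. Thus $\ell_0<-\delta$, and likewise $\ell_N>\delta$. It follows that $F_t$ is a cutoff rule. □

It suffices to prove Theorem 5 along some subsequence of any given subsequence. By (A.7) and compactness, we may assume that $h$ converges, that $f_{t_1}$ converges locally uniformly, and that $F_{t_1+n}$ converges for each $n$. Write $h$, $g_0$ and $G_n$ for the limits, and put
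$$g_{n+1}=G_n\circ g_n,\qquad z^*=h/2,\qquad e^*=\Phi(-h/2).$$
Each $G_n$ is a cutoff rule. Each $g_n$ takes values in $(0,1)$, and its logit increases at rate at least $c_M$ on $[-M,M]$. By Lemma 2(b), the functions $1/(1-g_n)$ and $1/g_n$ are convex.

Define
$$\rho(z)=\Phi'(z-h)-\Phi'(z),\qquad\mathcal E(g)=\tfrac12-\tfrac12\int g\rho.$$
By (A.6), $e_{t_1+n}\to\mathcal E(g_n)$ as $m\to\infty$. The function $\rho$ is negative to the left of $z^*$ and positive to the right. So the minimum of $\mathcal E$ over functions with values in $[0,1]$ is $e^*$, attained by the unit step at $z^*$.

**Lemma 6.** $\mathcal E(g_n)\to e^*$ *as $n\to\infty$.*

**Proof.** The sequence $\mathcal E(g_n)$ decreases to a limit below $\frac12$. Lemma 1(a) gives $\int b_k(g_n)\rho\to0$ for each mixed $k$.

By Helly's selection theorem, every subsequence of $(g_n)$ has a further subsequence with a pointwise limit $g$. We have $\int b_k(g)\rho=0$ for $k=1,2$, so (A.8) vanishes for $k=1$ with $g$ in place of $f_t$. If $0<g<1$ on an interval, then $g$ is strictly increasing there, and (A.8) is positive. Hence $g$ is a unit step at some point $z_1$. This point is finite because $\mathcal E(g)<\frac12$.

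Suppose that $\lim\mathcal E(g_n)>e^*$. The value of this limit leaves just two possible locations for the step, one on each side of $z^*$. Accordingly, the large integers $n$ split into two classes, with $g_n(z^*)\to1$ along the first and $g_n(z^*)\to0$ along the second. Suppose that the first class is infinite; the other case is the mirror image. Along this class, $g_n$ tends to the step at a point $z_1<z^*$.

Put $\pi_n=1-g_n(z^*)$ and $\bar z=(z_1+z^*)/2$, and fix a small $\varepsilon>0$. For large $n$ in the class, $\pi_n\le\varepsilon$ and $g_n(z_1-\varepsilon)\le\frac12\le g_n(z_1+\varepsilon)$. Convexity on $[z_1-\varepsilon,z^*]$ gives, for $z_1+\varepsilon\le z\le\bar z$,
$$\frac1{1-g_n(z)}\le2+\frac{z-z_1+\varepsilon}{(z^*-z_1)\pi_n}\le\frac{C(z-z_1)}{\pi_n}.$$
On this range $b_{N-1}(g_n)\ge c(1-g_n)$ and $\rho\le-c$. To the right of $z^*$ we have $b_{N-1}(g_n)\le N\pi_n$. Therefore
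$$\int b_{N-1}(g_n)\rho\le\pi_n\Big(N-c\log\frac{\bar z-z_1}\varepsilon\Big).$$
The constants may depend on $z_1$, but not on $\varepsilon$ or $n$. For small $\varepsilon$ the right side is negative.

An agent who sees $N-1$ choices of $a$ then surely chooses $b$. Since $G_n$ is a cutoff rule, $G_n(x)=x^N$. In particular $g_{n+1}(z^*)$ is still close to one, so $n+1$ is also in the first class. It follows that $G_n(x)=x^N$ for all large $n$. But then $g_n(z^*)\to0$, a contradiction. □

### A.4. The herd becomes permanent

**Proof of Theorem 5.** Part (a) follows from Lemma 6 and $e_\infty\le e_{t_1+n}$.

For the lower bounds, fix $\varepsilon>0$. By Lemma 6, (A.6) and the monotonicity of $e_t$, there is an $n$ such that, for large $m$ and $t_1+n\le t\le T$,
$$e_t\le e^*+\varepsilon,\qquad f_t(z^*-\varepsilon)\le\tfrac12\le f_t(z^*+\varepsilon).$$
Indeed, a failure of either of the last two inequalities would put $\mathcal E(f_t)$ a fixed distance above $e^*$.

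Every rule at the dates $t_1+n,\ldots,T-1$ protects a choice. Suppose that at least half of them protect $a$; the other case is the mirror image. Let $j_1<j_2$ be the last two dates in this range whose rules protect $a$.

By Lemma 2(a), the slope of $\operatorname{logit}f_t$ on $[z^*+\varepsilon,z^*+2\varepsilon]$ never falls. It is multiplied by at least $1+2^{-N}$ whenever $a$ is protected. Before $j_1$ this happens at least $2^{N+2}\log L-n-2$ times. Hence $\operatorname{logit}f_{j_1}(z^*+2\varepsilon)\ge c_\varepsilon L^2$, and so $f_{j_1}(z^*+2\varepsilon)\ge1-1/m$.

By Lemma 4, outside an event of vanishing probability, $Z_m>z^*+2\varepsilon$ implies $1-x_{j_1}\le2m^{-1/3}$. Condition on any such value of $x_{j_1}$. Lemma 2(c) gives
$$E_\theta[1-x_{j_2}\mid x_{j_1}]\le4N^{2+T-t_1}m^{-2/3}=L^{O(1)}m^{-2/3}.$$
So $1-x_{j_2}\le m^{-3/5}$ with conditional probability $1-o(1)$. Given this, the expected number of agents in generation $j_2+1$ who choose $b$ is at most $N^2m^{-1/5}$. With probability $1-o(1)$ there are none, and cutoff rules preserve unanimity through date $T$. Since $\Phi'<\frac12$, we conclude that
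$$P_-(x_T=1)\ge e^*-\varepsilon-o(1),\qquad P_+(x_T=1)\ge1-e^*-\varepsilon-o(1). \tag{A.9}$$

(b) It remains to show that a sample consisting entirely of $a$'s is followed at every date $t\ge T$. Suppose that it has been followed from $T$ through $t-1$. Then (A.9) holds with $t$ in place of $T$, and
$$E_+b_N(x_t)\ge1-e^*-\varepsilon-o(1),\qquad E_-b_N(x_t)\le e_t/q_-\le2e^*+2\varepsilon+o(1).$$
The error terms are uniform in $t$. If $e^*<\frac13$ and $\varepsilon$ is small, then $\ell_N$ exceeds a positive constant, and hence exceeds $\delta$. This completes the induction.

The wrong herd is therefore permanent. Its probability is at least $q_-(e^*-\varepsilon)-o(1)$. Since $q_-\to\frac12$ and $\varepsilon$ is arbitrary, (b) follows.

(c) Under symmetry $\ell_1=-\ell_{N-1}$. Lemma 5 then gives $\ell_1<-\delta$ and $\ell_{N-1}>\delta$, so every rule between $t_1$ and $T$ protects both choices. Thus (A.9) and its mirror image both hold. As long as both kinds of unanimous sample have been followed,
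$$E_+b_N(x_t)\ge1-e^*-\varepsilon-o(1),\qquad E_-b_N(x_t)\le1-P_-(x_T=0)\le e^*+\varepsilon+o(1).$$
Since $e^*<\frac12$, this gives $\ell_N=-\ell_0>\delta$ for small $\varepsilon$. Both herds are permanent, and the probability of a wrong herd is at least $e^*-\varepsilon-o(1)$. Together with (a), this proves (c). □

**Proof of the Corollary.** The case $N=2$ follows from Theorem 3, since $m\delta\to\infty$. For $N\ge3$, Theorem 5(c) reduces the problem to computing $h^2/K$ from (A.4). The weights decay geometrically, so we may take limits term by term. Rescaling all the weights leaves $h$ unchanged.

For fixed $t$, symmetry and (A.3) give
$$y_t\to\tfrac12,\qquad d_t=1-2e_t+O(\delta^2),\qquad\ell_k=2(2k-N)d_t+O(\delta^2).$$
Thus $d_t$ is nondecreasing up to $O(\delta^2)$. Also $d_1=\tanh(\delta/2)\sim\delta/2$.

Let $N$ be even. Every strict majority is followed, and ties are broken by the signal. Hence, for $t\ge1$, we have $\lambda_t\to\lambda=N\beta$ and $\Delta_t(y_t)/d_1\to\beta$. The limiting weights are proportional to $\lambda^{-(j-1)}$, and substitution in (A.4) gives $h^2/K\to\gamma_N$. We have $\gamma_4=245/144<2$. For even $N\ge6$, $\beta\le\frac5{16}$ and $\lambda\ge\frac{15}8$, so $\gamma_N\le(19/14)^2<2$.

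Let $N$ be odd, and now put $\beta=b_{(N+1)/2}(\frac12)$. Majority rule has slope $\lambda=(N+1)\beta\ge\frac32$ at $\frac12$. Generation 2 follows the majority, except possibly when the margin is one and the signal disagrees. In that case agents are indifferent to first order in $\delta$. However they decide,
$$d_2=\lambda d_1+o(\delta),\qquad\lambda_1\ge\lambda-2\beta-o(1).$$
At each fixed later date every majority is strictly followed, so $\Delta_t=0$. Normalize $\omega_2=1$ and keep only the first two terms of $\sigma^2$. This gives
$$\limsup\frac{h^2}K\le\frac{\lambda^2}{1+(\lambda-2\beta)^2}.$$
The right side is $36/25$ for $N=3$ and $225/164$ for $N=5$. For $N\ge7$ it is less than $((N+1)/(N-1))^2\le16/9$. In every case it is below 2. □
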